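# A Short Proof of the Efficiency of First-Price Auctions in Auto-bidding with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pure equilibria of the first-price auction (FPA), with deterministic tie-breaking, among $n\ge 2$ value-maximizing bidders with additive values, budgets and return-on-spend constraints. Liaw, Mehta and Zhu proved that the price of anarchy (PoA) against the optimal randomized allocation is $n$, and that no deterministic mechanism does better. They also proved that the ratio drops to $2$ if no single query is worth more than a bidder's budget, or if the benchmark is deterministic. We give a short, self-contained proof of these results. Each upper bound comes from letting every bidder try to buy one bundle at the current prices. The argument also gives more: if every value is at most $\kappa\ge1$ times the bidder's budget, the PoA is exactly $\min\{n,1+\kappa\}$.

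## 1 Introduction

An auto-bidder buys queries for an advertiser. It seeks as much value as possible while spending no more than a budget, and no more than the value it obtains. The second requirement is the return-on-spend (ROS) constraint. Outcomes are judged by liquid welfare, which counts each bidder's value up to her budget.

With budgets, splitting a query among several bidders can be better than giving it to any one of them. There are therefore two efficiency ratios. The PoA compares an equilibrium with the best randomized allocation, and the integral PoA (I-PoA) compares it with the best deterministic one. The first main result of Liaw, Mehta and Zhu [9] determines both for pure equilibria of FPA. The PoA is $n$, the I-PoA is $2$, and the PoA is also $2$ when every value is at most the bidder's budget.

The last statement is the difficult one, because a bidder in FPA cannot deviate to a fraction of a query. Nor do the two benchmarks coincide under its hypothesis. If two bidders with budget $3$ value each of three queries at $2$, the randomized optimum is $6$ and the deterministic optimum is $5$. We address two questions.

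- Can the three upper bounds be derived from one elementary fact about equilibria?
- How does the PoA move from $2$ to $n$ as values grow relative to budgets?

### 1.1 Our contributions

We use the equilibrium condition through one observation. If a bundle costs less than both its value to a bidder and her budget, then she already has at least that much value (Lemma 3.3). Table 1 lists the bundle that gives each bound.

**Table 1.** Tight bounds for pure equilibria of FPA with unrestricted bids.

| Benchmark | Assumption | Ratio | Bundle | Here | In [9] |
|---|---|---|---|---|---|
| Randomized | none | $n$ | all queries | Thm 3.4 | Thm 3.3 |
| Deterministic | none | $2$ | her optimal bundle | Thm 3.5 | Thm 3.6 |
| Randomized | values $\le$ budget | $2$ | a maximal affordable set of underpriced queries | Thm 3.6 | Thm 3.10 |
| Randomized | values $\le\kappa\cdot$budget, $\kappa\geq 1$ | $\min\{n,1+\kappa\}$ | first and third above | Cor 3.7 | – |

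In [9], each of the first two rows is proved by dividing the bidders into three classes and establishing two lemmas. Here each takes one line after Lemma 3.3.

The main simplification is in the third row. The proof in [9] divides the bidders into three classes, divides a bidder's winnings into two, and analyzes an exchange of queries. It contains three claims and three lemmas. Our bundle is defined without reference to the optimum or to the queries the bidder wins. The fraction of her budget that it leaves unspent serves as a Lagrange multiplier, and one chain of inequalities then bounds her share of any randomized allocation.

We also give a short proof that the PoA is $n$ under uniform bidding (Theorem 3.8). The separate results of [9] on randomized auctions are not treated here.

### 1.2 Related works

Liquid welfare is due to Dobzinski and Paes Leme [6], and the auto-bidding model to Aggarwal et al. [1]. Without budgets, Liaw et al. [8] and Deng et al. [5] showed that FPA has PoA $2$ for value maximizers.

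Outbidding the current prices on a bundle, and then charging those prices to revenue, is a standard technique. Azar et al. [2] and Voudouris [11] obtain a factor of $2$ against the deterministic optimum for utility maximizers with budgets. Our Lemma 3.3 and Theorem 3.5 are the value-maximizer version of the argument in [11, Lemma 1 and Theorem 2]. That lemma also uses a maximal set, but of overpriced items and in order to handle subadditive values.

Two ingredients of Theorem 3.6 have precedents. Underpriced queries, and the fact that those a bidder loses must be too expensive to add, appear in [9, Claim 3.11]. Discounting values according to the fraction of budget spent is familiar from online ad allocation [10] and its primal-dual analysis [3]. Our contribution is to apply such a discount to a hypothetical maximal bundle, which removes the need for the exchange argument.

More recently, Colini-Baldeschi et al. [4] developed a smoothness framework for coarse correlated equilibria of FPA with mixed bidder types and budgets. Kroll et al. [7] recover its guarantees through linear programming. As noted in the first version of [4], a pure equilibrium need not survive the randomized deviations allowed there. We have seen only excerpts of the budgeted analyses in these two papers. We know of no earlier proof of the third row of Table 1 other than the one in [9].

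## 2 Preliminaries

There is a set $A$ of $n\ge2$ bidders and a finite set $Q$ of queries. Bidder $i$ has a budget $B_i$ and values $v_{i,j}\ge0$, and we write $v_i(T)=\sum_{j\in T}v_{i,j}$. We take $0<B_i<\infty$. This loses nothing: an infinite budget can be replaced by any number exceeding $v_i(Q)$, and the bounds we prove for individual bidders are trivial when $B_i=0$.

A randomized allocation is a matrix $\pi\in[0,1]^{A\times Q}$ with $\sum_i\pi_{i,j}\le1$ for all $j$. Its liquid welfare is
$$\mathrm{LW}(\pi)=\sum_{i\in A}\min\Big\{B_i,\sum_{j\in Q}\pi_{i,j}v_{i,j}\Big\}.$$
We fix a maximizer $\pi^*$, write $\mathrm{OPT}=\mathrm{LW}(\pi^*)$, and let $\mathrm{OPT}(i)$ be the term of bidder $i$ in this sum.

### 2.1 Deterministic allocations

An allocation is deterministic if its entries are $0$ or $1$. Let $\text{I-OPT}$ be the largest liquid welfare of such an allocation, and let $O(i)$ be the bundle of bidder $i$ in one that attains it.

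### 2.2 Equilibrium

In FPA, each bidder places a nonnegative bid on every query. Each query goes to a highest bidder, who pays her bid. Ties are resolved by an arbitrary deterministic rule. A bidder is *feasible* if her total payment is at most her budget and at most her total value. A bid profile is an *equilibrium* if every bidder is feasible and none can get strictly more value, while remaining feasible, by changing her own bids.

Given an equilibrium, let $N(i)$ be the set of queries won by bidder $i$, and put
$$V_i=v_i(N(i)),\qquad \mathrm{LW}(i)=\min\{B_i,V_i\},\qquad \mathrm{LW}=\sum_{i\in A}\mathrm{LW}(i).$$
Let $p_j$ be the highest bid on query $j$, and let $p(T)=\sum_{j\in T}p_j$. Feasibility says that $p(N(i))\le\mathrm{LW}(i)$. Summing over bidders gives
$$p(Q)\le \mathrm{LW}. \tag{1}$$

The PoA is the supremum of $\mathrm{OPT}/\mathrm{LW}$ over instances and their equilibria. The I-PoA is the supremum of $\text{I-OPT}/\mathrm{LW}$.

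## 3 First Price Auction

We begin with the lower bounds. The first is the example of [9, Theorem 3.1].

**Theorem 3.1.** *There is an instance with $n$ bidders in which $\text{I-OPT}=\mathrm{OPT}/n$. Hence every deterministic mechanism with an equilibrium on this instance has PoA at least $n$. FPA is such a mechanism.*

*Proof.* Take one query, and give every bidder budget $1$ and value $n$. Sharing the query equally yields liquid welfare $n$, while giving it to one bidder yields $1$. In FPA it is an equilibrium for everyone to bid $1$, since a loser can win only by bidding more than her budget. ∎

The next example combines this one with the familiar two-query construction for the factor $2$ (compare [8, 11]).

**Theorem 3.2.** *Let $\kappa\ge1$. On instances with $v_{i,j}\le\kappa B_i$ for all $i,j$, the PoA of FPA is at least $\min\{n,1+\kappa\}$, and the I-PoA is at least $2$.*

*Proof.* Take two queries and $\varepsilon>0$. Bidder $1$ has budget $1+2\varepsilon$ and values $(1+\varepsilon,\varepsilon)$, and she bids $(\varepsilon,1+\varepsilon)$. Every other bidder has budget $1$ and values $(0,\kappa)$, and bids zero. Bidder $1$ feasibly wins everything, and nobody else can afford the second query. So this is an equilibrium with $\mathrm{LW}=1+2\varepsilon$.

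Now give the first query to bidder $1$. Sharing the second equally among the others shows that $\mathrm{OPT}\ge1+\min\{n-1,\kappa\}$. Giving it to bidder $2$ shows that $\text{I-OPT}\ge2$. Let $\varepsilon\to0$. ∎

For the upper bounds, fix an equilibrium.

**Lemma 3.3.** *Let $i\in A$ and $T\subseteq Q$. If $p(T)<\min\{B_i,v_i(T)\}$, then $v_i(T)\le V_i$. Consequently, for every $T\subseteq Q$,*
$$\min\{B_i,v_i(T)\}\le\max\{\mathrm{LW}(i),\,p(T)\}. \tag{2}$$

*Proof.* Let bidder $i$ bid $p_j+\delta$ on each $j\in T$ and zero elsewhere. She wins all of $T$ and pays $p(T)+\delta|T|$, so she is feasible for small $\delta>0$. The deviation cannot increase her value, so $v_i(T)\le V_i$. Thus, whenever the left side of (2) exceeds $p(T)$, it is at most $\min\{B_i,V_i\}=\mathrm{LW}(i)$. ∎

**Theorem 3.4.** *The PoA of FPA is at most $n$.*

*Proof.* By (2) and (1), each of the $n$ bidders satisfies
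$$\mathrm{OPT}(i)\le\min\{B_i,v_i(Q)\}\le\max\{\mathrm{LW}(i),p(Q)\}\le\mathrm{LW}.\qquad∎$$

**Theorem 3.5.** *The I-PoA of FPA is at most $2$.*

*Proof.* The bundles $O(i)$ are disjoint, so (2) and (1) give
$$\text{I-OPT}=\sum_{i\in A}\min\{B_i,v_i(O(i))\}\le\sum_{i\in A}\big(\mathrm{LW}(i)+p(O(i))\big)\le2\,\mathrm{LW}.\qquad∎$$

We now come to the main bound. The case $\kappa=1$ is [9, Theorem 3.10].

**Theorem 3.6.** *Let $\kappa\ge1$. If $v_{i,j}\le\kappa B_i$ for all $i,j$, then the PoA of FPA is at most $1+\kappa$.*

*Proof.* Fix a bidder $i$. Let $U\subseteq Q$ be maximal under inclusion subject to
$$p(U)<B_i\qquad\text{and}\qquad p_j<v_{i,j}\ \text{ for all } j\in U.$$
The empty set meets these conditions, so $U$ exists. We have $v_i(U)\le V_i$, by Lemma 3.3 if $U$ is nonempty and trivially otherwise. Put $\lambda=1-p(U)/B_i\in(0,1]$.

If $j\notin U$, maximality gives $p_j\ge v_{i,j}$ or $p_j\ge B_i-p(U)=\lambda B_i$, and either one implies $\lambda v_{i,j}-\kappa p_j\le0$. If $j\in U$, then $\lambda v_{i,j}-\kappa p_j$ is at most the positive number $v_{i,j}-p_j$. Since $0\le\pi^*_{i,j}\le1$, it follows that
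$$\sum_{j\in Q}\pi^*_{i,j}\,(\lambda v_{i,j}-\kappa p_j)\le v_i(U)-p(U).$$
The minimum of two numbers is at most any convex combination of them, and $(1-\lambda)B_i=p(U)$. Therefore
$$\mathrm{OPT}(i)\le(1-\lambda)B_i+\lambda\sum_{j\in Q}\pi^*_{i,j}v_{i,j}\le v_i(U)+\kappa\sum_{j\in Q}\pi^*_{i,j}p_j\le V_i+\kappa\sum_{j\in Q}\pi^*_{i,j}p_j.$$
As $\mathrm{OPT}(i)\le B_i$ as well, we may replace $V_i$ by $\mathrm{LW}(i)$ on the right. Summing over $i$, and using $\sum_i\pi^*_{i,j}\le1$ and (1), we obtain
$$\mathrm{OPT}\le\mathrm{LW}+\kappa\,p(Q)\le(1+\kappa)\,\mathrm{LW}.\qquad∎$$

The upper bounds match Theorems 3.1 and 3.2, which gives the full result.

**Corollary 3.7.** *For $n\ge2$ bidders, FPA has PoA exactly $n$ and I-PoA exactly $2$. For every $\kappa\ge1$, its PoA on instances with $v_{i,j}\le\kappa B_i$ for all $i,j$ is exactly $\min\{n,1+\kappa\}$. In particular, it is $2$ when no value exceeds the bidder's budget.*

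### 3.1 Uniform bidding

Suppose now that bidder $i$ must bid $m_iv_{i,j}$ on every query $j$, and can deviate only by changing the multiplier $m_i\ge0$. Lemma 3.3 no longer applies. One deviation per bidder still suffices to recover [9, Theorem 3.18].

**Theorem 3.8.** *Under uniform bidding, the PoA of FPA is exactly $n$.*

*Proof.* The equilibrium in Theorem 3.1 is uniform, which gives the lower bound. For the upper bound we show that $\mathrm{OPT}(i)\le\mathrm{LW}$ for every $i$. We may assume that $v_i(Q)>0$. Put $m=\min\{1,B_i/v_i(Q)\}$. With multiplier $m$, bidder $i$ is feasible whatever she wins.

We claim that $p_j\ge mv_{i,j}$ for every $j\notin N(i)$. Otherwise $m_iv_{i,j}\le p_j<mv_{i,j}$ for some such $j$, so $v_{i,j}>0$ and $m>m_i$. Switching to $m$ would then win $j$ and keep every query of positive value in $N(i)$, contradicting equilibrium. Hence
$$\mathrm{OPT}(i)\le m\,v_i(Q)\le mV_i+p(Q\setminus N(i))\le\mathrm{LW}(i)+\sum_{k\ne i}\mathrm{LW}(k)=\mathrm{LW}.$$
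The last inequality uses $mV_i\le\min\{B_i,V_i\}$ and the feasibility of the other bidders. ∎

## 4 Discussion

Apart from its one use of Lemma 3.3, the analysis of a bidder in Theorem 3.6 is a fact about arbitrary prices. When $\kappa=1$, the value of any maximal affordable set of underpriced queries is at least the budget-capped value of any fractional bundle minus that bundle's price. This explains why a deviation that buys whole queries can compete with a randomized benchmark.

The choice of this set depends on the prices being deterministic, and our bounds concern pure equilibria only. As in [9], they apply whenever such an equilibrium exists. We do not address existence in general.
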